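# A lower bound for arbitrary matching prior pairs in linear regression with smooth non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okudo and Yano constructed pairs of priors for which the posterior mean under one agrees with the MAP estimate under the other up to $o_p(n^{-1})$ in fixed dimension. We ask how much better any pair can do in linear regression with $n$ observations and $d$ coefficients. Suppose that the leverages are $O(d/n)$, that $d/n$ is small, and that the error density is non-Gaussian and satisfies smoothness and tail conditions. If the first prior has Bayes risk of order $d$, then the mean squared distance between the two vectors of fitted values is at least a constant times $d^3/n^2$. The two priors are otherwise arbitrary. For strongly log-concave errors and smooth diffuse priors, the Okudo–Yano pair attains this order, so the critical dimension is $n^{2/3}$. If in addition the prior is a sufficiently diffuse Gaussian and $d\log n=o(n)$, their MAP prior also attains the optimal leading constant.

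**Keywords:** Bayesian inference, High-dimensional regression, Lower bound, Prior selection

## 1. Introduction

A posterior distribution is usually summarized by its mean, which requires integration, or by its mode, the maximum a posteriori (MAP) estimate, which requires optimization. The two can be brought together by changing the prior used for the mode. In linear models with Gaussian errors this can be done exactly (Gribonval, 2011; Gribonval and Machart, 2013). For regular models of fixed dimension, Okudo and Yano (2026) gave a condition under which the two estimates agree up to $o_p(n^{-1})$. They constructed such *matching prior pairs* in $\alpha$-affine coordinates and observed good agreement in a high-dimensional experiment. Could a better pair, tuned to the sample size and the design, match more accurately or in higher dimension?

This paper studies the question for linear regression with independent errors of known smooth density, a model to which their construction applies. Let $R$ be the Bayes risk for the fitted values, and let $\mathcal E$ be the mean squared distance between the fitted values of the two estimates. For every non-Gaussian density satisfying condition (A) below, and every design with leverages $O(d/n)$, we prove
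$$
\mathcal E\ \ge\ c\,\frac{R^4}{n^2d}\qquad\text{whenever}\quad R\ge Cd\,(d/n)^{1/4}.
$$
The prior of the mean is any probability measure, and the prior of the mode is any nonnegative function for which the mode exists. For strongly log-concave errors the bound is sharp in $n$, $d$ and $R$. For such errors and smooth diffuse priors, the Okudo–Yano pair attains it.

The obstruction is an integrability condition. The maximized log posterior and the log marginal likelihood are functions of the data, so their mixed derivatives are symmetric. We test this symmetry against functions that isolate the fourth derivative of the log error density. What remains is the sum of the squared posterior variances of the fitted values, in which no cancellation is possible. The argument uses no Laplace approximation, and the posterior need not be close to Gaussian.

Most work on matching is constructive and concerns smooth priors in fixed dimension; see Ghosh and Liu (2011) and S. Yano (2026). Gribonval and Nikolova (2021) ask for which noise models a posterior mean solves a penalized optimization problem. Symmetry of a Jacobian appears as an obstruction in their work and in Reehorst and Schniter (2019). The closest lower bound for arbitrary penalties is that of Liu (2026), for one penalty shared by two Gaussian noise levels. In growing dimension, Katsevich (2023) shows that the Laplace approximation in general needs $d^2\ll n$, and Katsevich and Katsevich (2026) pass this barrier with data-dependent expansions. Those results concern particular approximations. For Gaussian designs with $d\asymp n$, Bean et al. (2013) and Advani and Ganguli (2016) find that the best loss differs from the negative log-likelihood, and Celentano and Montanari (2022) give lower bounds for convex penalties. To our knowledge, no earlier bound covers all choices of both priors.

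Section 2 states the results and gives examples. Section 3 contains the proofs.

## 2. Limits of matching prior pairs

### 2.1. Preparation

We observe
$$
y=X\beta+\epsilon\in\mathbb R^n,
$$
where $X$ is a fixed $n\times d$ matrix of rank $d$ with rows $x_i^\top$, and the $\epsilon_i$ are independent with density $p=e^{-\rho}$. Let $P=X(X^\top X)^{-1}X^\top$, $h_i=P_{ii}$ and $h=\max_i h_i$. Then $\sum_jP_{ij}^2=h_i$, $\sum_ih_i=d$ and $d/n\le h\le1$. We call the design *$\lambda$-balanced* if $h\le\lambda d/n$.

Write $\langle f\rangle=\int fp$ and $J=\langle\rho''\rangle=\langle\rho'^2\rangle$. We use two conditions on the errors.

- **(A)** $\rho\in C^5(\mathbb R)$, its derivatives of orders two to five are bounded, and $\liminf_{|x|\to\infty}x\rho'(x)>7$.
- **(B)** $\inf\rho''>0$.

A *prior pair* consists of a probability measure $\pi_{\rm PM}$ on $\mathbb R^d$ and a function $\pi_{\rm MAP}:\mathbb R^d\to[0,\infty)$ that is not identically zero. Both may depend on $X$ and $p$. We require only that
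$$
\Phi(y)=\sup_{\theta}\Big\{-\sum_i\rho(y_i-x_i^\top\theta)+\log\pi_{\rm MAP}(\theta)\Big\}
$$
be attained, for almost every $y$, at a measurable selection $\hat\beta_{\rm MAP}(y)$. Let $\hat\beta_{\rm PM}$ be the posterior mean under $\pi_{\rm PM}$. With $\mathrm E$ the expectation when $\beta\sim\pi_{\rm PM}$ is independent of $\epsilon$, put
$$
R=\mathrm E\,|X(\hat\beta_{\rm PM}-\beta)|^2,\qquad
\mathcal E=\mathrm E\,|X(\hat\beta_{\rm MAP}-\hat\beta_{\rm PM})|^2 .
$$

The Bayes risk of the MAP estimate is $R+\mathcal E$. Also, $J^{1/2}|X(\hat\beta_{\rm MAP}-\hat\beta_{\rm PM})|$ is the largest discrepancy over all linear contrasts, measured in standard errors. Comparison with least squares gives $R\le d\operatorname{Var}\epsilon_1$. A point mass admits a pair with $R=\mathcal E=0$, so a lower bound has to depend on the size of $R$.

In this model the Fisher information $g=JX^\top X$ is constant, and so is the Jeffreys prior $\pi_{\rm J}$. The coordinate $\beta$ is $0$-affine, and the e-connection is $\Gamma^{\rm e}_{abc}=-\langle\rho'''\rangle\sum_ix_{ia}x_{ib}x_{ic}$. The matching equation of Okudo and Yano,
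$$
\partial_a\log(\pi_{\rm PM}/\pi_{\rm MAP})=\partial_a\log\pi_{\rm J}+\tfrac12g^{bc}\Gamma^{\rm e}_{bca},
$$
is therefore solved by the case $\tau=0$ of
$$
\pi_{\rm MAP}(\beta)\propto\pi_{\rm PM}(\beta)\exp\Big\{\frac{\langle\rho'''\rangle}{2(J+\tau)}\sum_ih_i\,x_i^\top\beta\Big\}.\tag{1}
$$
We call that case the *Okudo–Yano pair*. Positive $\tau$ will be used for informative priors.

### 2.2. Main results

The first theorem applies to every prior pair.

**Theorem 2.1.** *Assume (A), and that $p$ is not Gaussian. There are $c,C>0$, depending only on $p$, such that every design and every prior pair satisfy*
$$
\frac{R^2}{n}\le C\big(\sqrt{d\,\mathcal E}+d\,h^{3/2}\big).\tag{2}
$$
*In particular, if the design is $\lambda$-balanced, $R\ge\gamma d>0$ and $d/n\le c\gamma^4/\lambda^3$, then*
$$
\mathcal E\ge c\,\gamma^4\,\frac{d^3}{n^2}.\tag{3}
$$

The second theorem gives pairs that attain (3).

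**Theorem 2.2.** *Assume (A) and (B). Let $\tau,L\ge0$ and $\kappa=1/(1+\tau)$, and suppose $Lh\le\frac12\inf\rho''$. Let $\pi_{\rm PM}$ have a positive $C^2$ density such that, everywhere,*
$$
-L\kappa^{1/2}h\,X^\top X\ \preceq\ \nabla^2\log\pi_{\rm PM}+\tau X^\top X\ \preceq\ L\kappa^{1/2}h\,X^\top X .
$$
*Then the pair (1) satisfies*
$$
c\kappa d\le R\le C\kappa d,\qquad \mathcal E\le C\kappa^4dh^2,
$$
*with $c,C>0$ depending only on $p$ and $L$.*

**Corollary 2.1.** *Assume (A) and (B), that $p$ is not Gaussian, and that the design is $\lambda$-balanced. With constants depending only on $p$ and $\lambda$,*
$$
\inf\{\mathcal E:\ \text{prior pairs with }R\ge\gamma d\}\asymp\gamma^4\frac{d^3}{n^2}
\qquad\text{for}\quad C(d/n)^{1/4}\le\gamma\le c .
$$
*Along a sequence of such designs with $d/n\to0$, pairs with $\liminf R/d>0$ and $\mathcal E\to0$ exist if and only if $d=o(n^{2/3})$.*

*Proof.* The lower bounds follow from (3). For the upper bounds, apply Theorem 2.2 with $L=0$ to $N(0,(\tau X^\top X)^{-1})$, taking $\kappa<1$ to be a sufficiently large constant multiple of $\gamma$. ∎

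For diffuse Gaussian priors, no change of the MAP prior gains even a constant factor.

**Theorem 2.3.** *Assume (A) and (B), and that $p$ is not Gaussian. Consider $\lambda$-balanced designs with $\lambda$ fixed, $n\to\infty$ and $d\log n/n\to0$. Let $\pi_{\rm PM}=N(0,\Lambda^{-1})$, where $0\prec\Lambda\preceq\delta^2h\,X^\top X$ and $\delta\to0$. If $\mathcal E_{\rm OY}$ is the value of $\mathcal E$ for the Okudo–Yano pair, then*
$$
\inf_{\pi_{\rm MAP}}\mathcal E=(1-o(1))\,\mathcal E_{\rm OY}.
$$

**Remark 2.1.** Let $d$ be fixed, $X^\top X\asymp nI$ and $h=O(1/n)$, and let $R$ stay away from zero. Then (3) bounds the root mean square of $\hat\beta_{\rm MAP}-\hat\beta_{\rm PM}$ below by $cn^{-3/2}$, even if both priors change with $n$. When $d/n$ is a small constant and $R\asymp d$, (3) says that every MAP estimate has Bayes risk at least $\{1+c(d/n)^2\}R$.

**Remark 2.2.** The correction in (1) matters. Take $\tau=0$ in Theorem 2.2, a balanced design with an intercept, and $\langle\rho'''\rangle\ne0$. Write $\mathbf h=(h_i)_i$. By the Hessian bounds in the proof of that theorem, the fitted values of the corrected and uncorrected modes are at a distance of order $|P\mathbf h|$. Moreover $d/\sqrt n\le|P\mathbf h|\le\sqrt{dh}$. Hence $\pi_{\rm MAP}=\pi_{\rm PM}$ gives $\mathcal E\asymp d^2/n$ when $d/n$ is small. In this case the Okudo–Yano pair raises the critical dimension from $n^{1/2}$ to $n^{2/3}$.

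**Remark 2.3.** All bounds are in mean square under the joint law of $(\beta,y)$. They do not cover data-dependent priors, modified likelihoods, or corrections applied after optimization, such as the one-step calibration of Okudo and Yano. Sharpness is proved only under (B).

### 2.3. Examples

#### 2.3.1. Standard error laws and a standard prior

Condition (A) holds for the logistic law, for Student laws with more than six degrees of freedom, and for finite Gaussian mixtures with a common variance. Such a mixture also satisfies (B) if its means span less than two component standard deviations. Skew-normal laws satisfy both conditions.

Suppose $X^\top X\succeq c_0nI$ and $|x_i|^2\le C_0d$ for all $i$. Then the design is $(C_0/c_0)$-balanced and $I\preceq(c_0d)^{-1}hX^\top X$. The prior $N(0,I)$ thus meets the hypothesis of Theorem 2.2 with $\tau=0$ when $d/n$ is small, and the prior hypothesis of Theorem 2.3 when $d\to\infty$.

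#### 2.3.2. Error laws with exact matching

Gaussian errors must be excluded from Theorem 2.1, by the exact constructions cited in Section 1. The boundedness in (A) cannot simply be dropped either.

Take $\rho(x)=e^x-x$ and a one-way layout with $d$ groups of size $k$. Let
$$
\pi_a(\beta)\propto\prod_j\exp(-a\beta_j-e^{-\beta_j}),\qquad S_j=1+\sum_{i\in\text{group }j}e^{y_i}.
$$
The posterior of $e^{-\beta_j}$ is gamma with shape $k+a$ and rate $S_j$. So $\beta_j$ has posterior mean $\log S_j-\digamma(k+a)$ and mode $\log S_j-\log(k+a)$, where $\digamma$ is the digamma function. The pair $(\pi_1,\pi_a)$ with $a=e^{\digamma(k+1)}-k>0$ has $\mathcal E=0$, although $R=kd\,\digamma'(k+1)\ge d/2$.

## 3. Proofs

A linear change of parameter and a shift of $y$ allow us to assume $X^\top X=I$ and $\mathrm E\epsilon_1=0$. Then $P=XX^\top$ and $|x_i|^2=h_i$. Scalar functions and products act on vectors coordinatewise.

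We write $\mathrm E_y$ for posterior expectation and $\|\cdot\|_k$ for the $L^k$ norm under the joint law. The symbol $\partial_j$ denotes differentiation in $y_j$, equivalently in $\epsilon_j$, with $\beta$ fixed. Constants depend only on $p$, on the test functions involved, and on $L$ and $\lambda$ where these occur.

By (A), there is $a>7$ such that $|x|^ap(x)$ is nonincreasing in $|x|$ on both tails. Hence $\mathrm E\epsilon_1^6<\infty$, and the mass of the tail beyond $x$ is at most $C(1+|x|)p(x)$. The likelihood decays at least as fast as $|\beta|^{-7}$, locally uniformly in $y$. Thus every posterior has six moments, and the first three may be differentiated under the integral.

Put $m=\hat\beta_{\rm PM}$ and
$$
u=X(\beta-m),\quad r=y-Xm=\epsilon+u,\quad s=P\epsilon,\quad q=\epsilon-s=(I-P)y,
$$
$$
V_i=\mathrm E_yu_i^2,\quad K_i=\mathrm E_yu_i^3,\quad G_i=\mathrm E_y\rho'(\epsilon_i)-\rho'(r_i),\quad U_i=|u_i|+(\mathrm E_yu_i^6)^{1/6}.
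$$
Since $s=Py-X\beta$, we have $u=\mathrm E_ys-s$. The Marcinkiewicz–Zygmund inequality therefore gives, for every prior,
$$
\|s_i\|_6+\|U_i\|_6\le Ch_i^{1/2}.\tag{4}
$$
We also use that, for centered $f,g\in L^2(p)$,
$$
\Big\|\sum_{j\ne k}c_{jk}f(\epsilon_j)g(\epsilon_k)\Big\|_2^2\le2\langle f^2\rangle\langle g^2\rangle\sum_{j\ne k}c_{jk}^2.\tag{5}
$$
This holds because terms with different index sets $\{j,k\}$ are uncorrelated.

### Proof of Theorem 2.1

We may assume $\mathcal E<\infty$. Put $\omega=dh^{3/2}$.

**Step 1: Test functions.** The functions $\rho'',\rho''',\rho^{(4)}$ are linearly independent. Otherwise $\rho''$ is a bounded solution of a homogeneous linear equation of order at most two with constant coefficients, so it is constant or a pure sinusoid. In the first case $p$ is Gaussian. In the second, $\rho$ is affine plus bounded, and $e^{-\rho}$ is not integrable.

We can therefore choose $\phi_2,\phi_3,\phi_4\in C_c^\infty(\mathbb R)$ with
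$$
\langle\phi_a\rho^{(b)}\rangle=\delta_{ab}\qquad(a,b\in\{2,3,4\}).
$$
Let $f_a=-(\phi_ap)'/p$. These functions have compact support, and integration by parts gives $\langle f_a\rangle=0$ and $\langle f_a'\rangle=\langle f_a\rho'\rangle=\delta_{a2}$. Define
$$
z_i=\sum_{j\ne i}P_{ij}f_2(\epsilon_j),\qquad \tilde z_i=\sum_{j\ne i}P_{ij}f_4(\epsilon_j),
$$
$$
w_i=\sum_{j,k}P_{ij}P_{ik}f_2(\epsilon_j)f_2(\epsilon_k),\qquad
\tilde w_j=\sum_{i,k}P_{ij}P_{ik}f_3(\epsilon_i)f_2(\epsilon_k),
$$
where $i,j,k$ are distinct in the last two sums. None of $z_i,\tilde z_i,w_i,\tilde w_i$ involves $\epsilon_i$. As in (4) and (5),
$$
\|z_i\|_6+\|\tilde z_i\|_6\le Ch_i^{1/2},\qquad \|w_i\|_2+\|\tilde w_i\|_2\le C(hh_i)^{1/2}.\tag{6}
$$

We need three lemmas, whose proofs follow the present one.

**Lemma 3.1.** *Let $Z$ be the marginal density of $y$. The function $\Psi=\Phi-\log Z$ is locally Lipschitz, and almost everywhere*
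$$
\nabla\Psi=G+\Delta,\qquad\Delta=\rho'(r)-\rho'(y-X\hat\beta_{\rm MAP}),\qquad\|\Delta\|_2^2\le C\mathcal E.
$$
*If $i\ne j$ and $B$ is a bounded function of $(\epsilon_k)_{k\ne i,j}$, then*
$$
\mathrm E[\partial_i\Psi\,\phi_a(\epsilon_i)f_b(\epsilon_j)B]=\mathrm E[\partial_j\Psi\,f_a(\epsilon_i)\phi_b(\epsilon_j)B].\tag{7}
$$

**Lemma 3.2.** *Let $\phi\in C_c^\infty(\mathbb R)$, and let $z$ be a bounded function of $(\epsilon_j)_{j\ne i}$. Then*
$$
\mathrm E[\phi(\epsilon_i)zG_i]=\tfrac12\langle\phi\rho'''\rangle\,\mathrm E[zV_i]+O(\|z\|_2h_i^{3/2}).\tag{8}
$$
*If $\langle\phi\rho'''\rangle=0$, then, for a constant $c_\phi$ depending only on $\phi$ and $p$,*
$$
\mathrm E[\phi(\epsilon_i)zG_i]=\tfrac12\langle\phi\rho^{(4)}\rangle\,\mathrm E[zu_iV_i]+c_\phi\mathrm E[zK_i]+O(\|z\|_6h_i^2).\tag{9}
$$

**Lemma 3.3.** *We have*
$$
\sum_i\mathrm E[z_iu_iV_i]=-\sum_i\mathrm EV_i^2+O(\omega),\tag{10}
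$$
$$
\sum_i\mathrm E[\tilde z_iK_i]=O(\omega),\tag{11}
$$
$$
\sum_i\mathrm E[w_iV_i]=\sum_i\mathrm E[z_iK_i]+O(\omega).\tag{12}
$$

**Step 2: Control of the third posterior moments.** Take $(a,b)=(3,2)$ and $B=f_2(\epsilon_k)$ in (7). Multiply by $P_{ij}P_{ik}$ and sum over distinct $i,j,k$. This gives
$$
\sum_i\mathrm E[\partial_i\Psi\,\phi_3(\epsilon_i)w_i]=\sum_j\mathrm E[\partial_j\Psi\,\phi_2(\epsilon_j)\tilde w_j].
$$
By (6) and Cauchy–Schwarz, $\Delta$ contributes $O(\sqrt{d\mathcal E})$ to each side. By (6) and (8), $G$ contributes $\frac12\sum_i\mathrm E[w_iV_i]+O(\omega)$ on the left and $O(\omega)$ on the right. With (12) we obtain
$$
\sum_i\mathrm E[z_iK_i]=O(\sqrt{d\mathcal E}+\omega).\tag{13}
$$

**Step 3: Extraction of the posterior variances.** Take $(a,b)=(4,2)$ and $B=1$ in (7). Multiply by $P_{ij}$ and sum over $i\ne j$. This gives
$$
\sum_i\mathrm E[\partial_i\Psi\,\phi_4(\epsilon_i)z_i]=\sum_j\mathrm E[\partial_j\Psi\,\phi_2(\epsilon_j)\tilde z_j].
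$$
Again $\Delta$ contributes $O(\sqrt{d\mathcal E})$. Formula (9) applies to both sides and yields
$$
\tfrac12\sum_i\mathrm E[z_iu_iV_i]+c_{\phi_4}\sum_i\mathrm E[z_iK_i]=c_{\phi_2}\sum_i\mathrm E[\tilde z_iK_i]+O(\sqrt{d\mathcal E}+\omega).
$$
By (10), (11) and (13),
$$
\sum_i\mathrm EV_i^2\le C(\sqrt{d\mathcal E}+\omega).
$$
Since $R=\sum_i\mathrm EV_i$, the left side is at least $R^2/n$, which proves (2). Under the hypotheses of (3), $R^2/n\ge\gamma^2d^2/n$ and $C\omega\le\frac12\gamma^2d^2/n$. This proves (3). ∎

### Proof of Lemma 3.1

Let $M=\sup|\rho''|$. The function $\Phi(y)+M|y|^2/2$ is a supremum of convex functions and is finite almost everywhere. It is therefore finite everywhere and locally Lipschitz.

Fix a point of differentiability at which the supremum is attained. The log posterior with $\theta$ frozen at the maximizer touches $\Phi$ from below at that point, so $\nabla\Phi=-\rho'(y-X\hat\beta_{\rm MAP})$. Also $\nabla\log Z=-\mathrm E_y\rho'(\epsilon)$. This gives the formula for $\nabla\Psi$. Since $\rho'$ is Lipschitz, $\|\Delta\|_2^2\le C\mathcal E$ and $|G_i|\le CU_i$, so both sides of (7) are finite.

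Now condition on $\beta$ and $(\epsilon_k)_{k\ne i,j}$. Integration by parts against the compactly supported test functions turns both conditional expectations into
$$
\iint\Psi\,f_a(\epsilon_i)f_b(\epsilon_j)\,p(\epsilon_i)p(\epsilon_j)\,d\epsilon_i\,d\epsilon_j .\qquad∎
$$

### Proof of Lemma 3.2

**Step 1: Expansions.** Expand $\rho'(r_i-u_i)$ about $r_i$, apply $\mathrm E_y$, and then substitute $r_i=\epsilon_i+u_i$. Stopping at successive orders gives $|G_i|\le CV_i$ and
$$
G_i=\tfrac12\rho'''(\epsilon_i)V_i+O(U_i^3),\tag{14}
$$
$$
G_i=\tfrac12\rho'''(\epsilon_i)V_i+\rho^{(4)}(\epsilon_i)\big(\tfrac12u_iV_i-\tfrac16K_i\big)+O(U_i^4).\tag{15}
$$
Differentiating the posterior gives $\partial_ju_i=\mathrm E_y[u_i\rho'(\epsilon_j)]$ and
$$
\partial_jV_i=-\mathrm E_y[(u_i^2-V_i)\rho'(\epsilon_j)],\qquad
\partial_jK_i=-\mathrm E_y[(u_i^3-3V_iu_i-K_i)\rho'(\epsilon_j)].\tag{16}
$$
Each factor multiplying $\rho'(\epsilon_j)$ has posterior mean zero. For $j=i$, expanding $\rho'(\epsilon_i)$ about $r_i$ therefore gives $\partial_iu_i=O(U_i^2)$, $\partial_iV_i=O(U_i^3)$ and
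$$
\partial_iV_i=\rho''(\epsilon_i)K_i+O(U_i^4),\qquad\partial_iK_i=O(U_i^4),\qquad\partial_i(u_iV_i)=O(U_i^4).\tag{17}
$$

**Step 2: Averaging over one error.** For bounded continuous $\psi$, let
$$
T\psi(x)=\frac1{p(x)}\int_x^\infty(\psi-\langle\psi\rangle)\,p ,
$$
as in Stein (1986). The tail bound gives $|T\psi(x)|\le C(1+|x|)$. Let $F$ be integrable and continuously differentiable in $\epsilon_i$, with $(1+|\epsilon_i|)\partial_iF$ integrable. Fubini's theorem gives
$$
\mathrm E[\psi(\epsilon_i)zF]=\langle\psi\rangle\,\mathrm E[zF]+\mathrm E[T\psi(\epsilon_i)\,z\,\partial_iF].\tag{18}
$$
By (4), Hölder's inequality and the independence of $z$ and $\epsilon_i$,
$$
\mathrm E[(1+|\epsilon_i|)|z|U_i^3]\le C\|z\|_2h_i^{3/2},\qquad
\mathrm E[(1+|\epsilon_i|)|z|U_i^4]\le C\|z\|_6h_i^2 .
$$
Now (8) follows from (14) and (18) with $\psi=\phi\rho'''$ and $F=V_i$.

If this $\psi$ has mean zero, then $T\psi$ has compact support. By (17) and (18),
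$$
\mathrm E[\psi(\epsilon_i)zV_i]=\mathrm E[(\rho''T\psi)(\epsilon_i)\,zK_i]+O(\|z\|_6h_i^2).
$$
After (15) is inserted into the left side of (9), every remaining main term is a bounded function of $\epsilon_i$ times $zK_i$ or $zu_iV_i$. By (17) and (18), replacing that function by its mean costs $O(\|z\|_6h_i^2)$. This proves (9) with $c_\phi=\frac12\langle\rho''T\psi\rangle-\frac16\langle\phi\rho^{(4)}\rangle$. ∎

### Proof of Lemma 3.3

We use the standard device of a second posterior draw. Let $\beta^*$ be drawn from the posterior, independently of $\beta$ given $y$, and define $\epsilon^*,s^*,u^*$ from $\beta^*$. Then $(\beta^*,y)$ has the same law as $(\beta,y)$, and $\epsilon^*=q+s^*$ with the same $q$.

**Lemma 3.4.** *Let $\phi$ be bounded and Lipschitz, and let $f\in C^2$ have bounded first and second derivatives. Then*
$$
P\big[\phi(\epsilon)\{f(\epsilon^*)-f(q)\}\big]=\langle\phi f'\rangle s^*+e,\qquad\|e\|_2^2\le Cdh.
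$$
*In particular, $Pf(\epsilon)=Pf(q)+\langle f'\rangle s+e$ for another vector $e$ with the same bound.*

*Proof.* The $j$th coordinate inside the brackets is $(\phi f')(\epsilon_j^*)s_j^*+O(s_j^2+s_j^{*2})$. By (4), the vector of remainders has squared $L^2$ norm at most $C\sum_jh_j^2\le Cdh$.

Put $D_j=(\phi f')(\epsilon_j^*)-\langle\phi f'\rangle$. Since $Ps^*=s^*$, it remains to bound $P(Ds^*)$. Split $s_j^*=h_j\epsilon_j^*+\sum_{k\ne j}P_{jk}\epsilon_k^*$. The first part contributes at most $C\sum_jh_j^2$ to the squared norm. The $i$th coordinate of the second part is $\sum_{j\ne k}P_{ij}P_{jk}D_j\epsilon^*_k$, whose second moment is at most $Chh_i$ by (5). Summing over $i$ proves the first assertion. The second is the case $\phi=1$. ∎

Below, $e$ denotes vectors with $\|e\|_2^2\le Cdh$. For any such vector,
$$
\sum_i\|e_i\|_2\,h_i^{3/2}\le C(dh)^{1/2}(dh^2)^{1/2}=C\omega.\tag{19}
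$$

Absorbing the diagonal term $h_if_2(\epsilon_i)$ into $e_i$, Lemma 3.4 gives $z_i=(Pf_2(q))_i+s_i+e_i$. The first term is a function of $y$, while $\mathrm E_yu_i=0$ and $\mathrm E_y[s_iu_i]=-V_i$. Together with (4) and (19), this proves (10).

Next write (16) in terms of $\beta^*$, and subtract $\rho'(q_j)$ from $\rho'(\epsilon_j^*)$. The subtraction changes nothing, because $q$ is a function of $y$. This shows that $\|\partial_jV_i\|_1\le Ch_ih^{1/2}$ and that $\partial_jK_i$ is integrable. Lemma 3.4 with $f=\rho'$, again with the diagonal term absorbed, gives
$$
\sum_{j\ne i}P_{ij}\phi_4(\epsilon_j)\,\partial_jK_i=-\mathrm E\big[(u_i^{*3}-3V_iu_i^*-K_i)\,e_i\bigm|y,\beta\big],\tag{20}
$$
$$
\sum_{j\ne i}P_{ij}\phi_2(\epsilon_j)\,\partial_jV_i=K_i-\mathrm E\big[(u_i^{*2}-V_i)\,e_i\bigm|y,\beta\big].\tag{21}
$$
Here we used $\langle\phi_4\rho''\rangle=0$, $\langle\phi_2\rho''\rangle=1$ and $\mathrm E_y[(u_i^2-V_i)s_i]=-K_i$.

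Integration by parts in each $\epsilon_j$ shows that $\mathrm E[\tilde z_iK_i]$ is the expectation of the left side of (20). So (11) follows from (4) and (19). In the same way,
$$
\mathrm E[w_iV_i]=\sum_{j\ne i}P_{ij}\,\mathrm E\big[\phi_2(\epsilon_j)\,\partial_jV_i\,\{z_i-P_{ij}f_2(\epsilon_j)\}\big].
$$
The subtracted terms total $O(h_i^2h^{1/2})$. By (21) and Hölder's inequality, the others total $\mathrm E[z_iK_i]+O(\|e_i\|_2h_i^{3/2})$. Summing over $i$ proves (12). ∎

### Proof of Theorem 2.2

We use two standard facts about a density proportional to $e^{-W}$ with $\nabla^2W\succeq\mu I\succ0$. For locally Lipschitz $F$,
$$
\operatorname{Var}F\le\mathrm E[\nabla F^\top(\nabla^2W)^{-1}\nabla F]\le\mu^{-1}\mathrm E|\nabla F|^2\tag{22}
$$
(Brascamp and Lieb, 1976). For $1$-Lipschitz $F$,
$$
\Pr(|F-\mathrm EF|>t)\le2e^{-\mu t^2/2}\tag{23}
$$
(see Ledoux, 2001). Dehaene and Barthelmé (2015) used inequalities of this type, with integration by parts, to locate a posterior mean in one dimension.

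Let $W$ be the negative log posterior density under $\pi_{\rm PM}$. Then
$$
\nabla W(\theta)=-X^\top\rho'(y-X\theta)+\tau\theta+\nu(\theta),\qquad c\kappa^{-1}I\preceq\nabla^2W\preceq C\kappa^{-1}I,
$$
where $\nu$ is $L\kappa^{1/2}h$-Lipschitz. Integration by parts gives
$$
\mathrm E_y[F\,\nabla W(\beta)]=\mathrm E_y\nabla F\tag{24}
$$
for polynomials $F$ in $\beta$.

By (22) and (23), $V_i\le C\kappa h_i$, $\mathrm E_yu_i^6\le C(\kappa h_i)^3$ and $\mathrm E_y|\beta-m|^2\le C\kappa d$. The Cramér–Rao inequality $\operatorname{Cov}_y\beta\succeq(\mathrm E_y\nabla^2W)^{-1}$ gives $\mathrm E_y|\beta-m|^2\ge c\kappa d$. This proves the bounds on $R$.

By Lemma 3.4,
$$
x_i^\top\nabla W(\beta)=(\text{a function of }y)+(J+\tau)u_i-e_i+x_i^\top\nu(\beta).\tag{25}
$$
Taking $F=u_i$ in (24), and using (22) for the term in $\nu$, we get
$$
h_i=(J+\tau)V_i-\mathrm E_y[u_ie_i]+O(hh_i).
$$
Since $(\mathrm E_y[u_ie_i])^2\le Ch\,\mathrm E_ye_i^2$, it follows that
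$$
\sum_i\mathrm E\Big(V_i-\frac{h_i}{J+\tau}\Big)^2\le C\kappa^2dh^2.\tag{26}
$$

Put
$$
\zeta=X^\top\Big(G-\frac{\langle\rho'''\rangle}{2(J+\tau)}\mathbf h\Big).
$$
By (14), the $i$th coordinate inside the parentheses is
$$
\frac{h_i\{\rho'''(\epsilon_i)-\langle\rho'''\rangle\}}{2(J+\tau)}+O\Big(\Big|V_i-\frac{h_i}{J+\tau}\Big|+U_i^3\Big).
$$
The leading terms are independent and centered, so their image under $X^\top$ has second moment at most $C\kappa^2\sum_ih_i^3$. The remainders are bounded by (26) and the sixth-moment bound. Thus $\|\zeta\|_2^2\le C\kappa^2dh^2$.

Finally, $\mathrm E_y\nabla W(\beta)=0$ and the stationarity equation for the MAP estimate give
$$
\nabla W(m)-\nabla W(\hat\beta_{\rm MAP})=\zeta+\nu(m)-\mathrm E_y\nu(\beta).\tag{27}
$$
Here $|\nu(m)-\mathrm E_y\nu(\beta)|\le C\kappa h\sqrt d$. Strong convexity bounds $|m-\hat\beta_{\rm MAP}|$ by $C\kappa$ times the norm of (27). Hence $\mathcal E\le C\kappa^4dh^2$. ∎

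### Proof of Theorem 2.3

Keep the preceding notation, with $\tau=0$ and $\nu(\theta)=\Lambda\theta$. Let $\tilde\beta$ be the Okudo–Yano MAP estimate and put $\sigma^2=dh^2$. Theorems 2.1 and 2.2 give $\mathcal E_{\rm OY}\asymp\sigma^2$. Since $\nu$ is linear, (27) reads $\nabla W(m)-\nabla W(\tilde\beta)=\zeta$. Define
$$
\xi=\mathrm E[\zeta\mid\epsilon]-\mathrm E\zeta,\qquad N=\sum_j\{\rho''(\epsilon_j)-J\}x_jx_j^\top .
$$
Then $\|\xi\|_2\le C\sigma$. Because $|G_i|\le Ch_i$, we also have $|\xi|^2\le Cdh$ surely. We show that $\xi/J$ is the leading part of $m-\tilde\beta$, and that no other MAP prior removes it.

**Step 1: The mean of $\zeta$ is negligible.** Use (15), (17) and (18) with $z=1$, together with $\mathrm E[u_iV_i]=0$. This gives
$$
\mathrm EG_i=\tfrac12\langle\rho'''\rangle\,\mathrm EV_i+O(\|K_i\|_2+h_i^2).
$$
Taking $F=u_i^2-V_i$ in (24) and using (25), we get
$$
JK_i=\mathrm E_y[(u_i^2-V_i)e_i]+O(hh_i^{3/2}).
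$$
Hence $\sum_i\|K_i\|_2^2\le Ch\sigma^2$.

Write $H=\nabla^2W(\beta)=H_0+N$, where $H_0=JI+\Lambda$. We have $\mathrm EN=0$, $\mathrm EN^2\preceq ChI$ and
$$
H^{-1}=H_0^{-1}-H_0^{-1}NH_0^{-1}+H_0^{-1}NH^{-1}NH_0^{-1}.
$$
The Cramér–Rao inequality, Jensen's inequality and (22) now give
$$
H_0^{-1}\preceq\mathrm E\operatorname{Cov}_y\beta\preceq\mathrm EH^{-1}\preceq H_0^{-1}+ChI .
$$
So $\mathrm EV_i=h_i/J+O(hh_i)$, and therefore $|\mathrm E\zeta|^2\le Ch\sigma^2$.

**Step 2: Dependence on $\beta$ is negligible.** Let $F_i=\rho'(\epsilon_i)+\rho''(r_i)u_i$, so that $F_i=\rho'(r_i)+O(u_i^2)$. The derivative of $G_i$ in a direction $\ell\in\mathbb R^n$ is
$$
\ell_i\{\mathrm E_y\rho''(\epsilon_i)-\rho''(r_i)\}-\operatorname{Cov}_y\big(F_i,\ \ell^\top\rho'(\epsilon)\big).\tag{28}
$$
For fixed $y$, both $(F_i)_i$ and $\rho'(\epsilon)$ are $C$-Lipschitz in $\beta$. By (22) and (28), $G$ is $C$-Lipschitz in $y$. Hence $\xi$ is $C$-Lipschitz in $\epsilon$.

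For $\ell=Xv$ we have $\ell^\top\rho'(\epsilon)=v^\top\{\Lambda\beta-\nabla W(\beta)\}$. After integration by parts, the term in $\nabla W$ cancels the first term of (28). Thus, with $\epsilon$ fixed,
$$
\nabla_\beta G_i=-\Lambda\operatorname{Cov}_y(\beta,F_i),\qquad|\operatorname{Cov}_y(\beta,F_i)|\le Ch_i .
$$
Applying (22) to the Gaussian prior gives $\operatorname{Var}(G_i\mid\epsilon)\le C\delta^2hh_i^2$. Summing over $i$ and using Step 1, we obtain
$$
\|\zeta-\xi\|_2\le C(\delta+h^{1/2})\sigma=o(\sigma).\tag{29}
$$

**Step 3: The error of the Okudo–Yano pair.** Let $t=A\sqrt{h\log n}$ with $A$ a large constant, so that $t\to0$. Let $\Omega$ be the event on which $\|N\|_{\rm op}$, $\max_i|u_i|$ and $\max_i|x_i^\top\xi|$ are all at most $t$.

For independent centered symmetric $d\times d$ matrices $N_j$ with $N_j^2\preceq A_j^2$, where the $A_j$ are fixed, the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives
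$$
\Pr\Big(\Big\|\sum_jN_j\Big\|_{\rm op}>t\Big)\le2d\exp\Big(-\frac{t^2}{8\|\sum_jA_j^2\|_{\rm op}}\Big).
$$
For $N$ we may take $\sum_jA_j^2\preceq ChI$. We apply (23) to $u_i$ under the posterior, and to $x_i^\top\xi$ under the law of $\epsilon$. Together these bounds give $\Pr(\Omega^c)\le n^{-2}$. Since $h\ge1/n$,
$$
\|\xi1_{\Omega^c}\|_2^2\le Cdh/n^2=o(\sigma^2).\tag{30}
$$

For $v\in\mathbb R^d$ put $S(v)=X^\top\{\rho'(r)-\rho'(r-Xv)\}-Jv$. Then $|S(v)|\le C|v|$, and Taylor's theorem gives
$$
S(v)=Nv+X^\top\varrho,\qquad|\varrho_i|\le C\big(|u_i|+|x_i^\top v|\big)|x_i^\top v|.\tag{31}
$$
For $v=-\xi/J$ we have
$$
\nabla W(m+v)-\nabla W(\tilde\beta)=\zeta-\xi+S(v)+\Lambda v,
$$
and $|S(v)|\le Ct|\xi|$ on $\Omega$. By (29), (30) and strong convexity, $\|m-\tilde\beta-\xi/J\|_2=o(\sigma)$. Therefore
$$
\|\xi\|_2=(1+o(1))\,J\,\mathcal E_{\rm OY}^{1/2}\asymp\sigma.\tag{32}
$$

**Step 4: Any other MAP prior.** It suffices to consider $\pi_{\rm MAP}$ with $\mathcal E\le\mathcal E_{\rm OY}$, and the estimates below are uniform over these. Put $v=\hat\beta_{\rm MAP}-m$. Lemma 3.1 gives
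$$
X^\top\nabla\Psi=X^\top G+Jv+S(v).
$$
On $\Omega$, (31) gives $|\xi^\top S(v)|\le Ct(|\xi||v|+|v|^2)$. Together with (30), this yields $\mathrm E[\xi^\top S(v)]=o(\sigma^2)$. By the definition of $\xi$, $\mathrm E[\xi^\top X^\top G]=\|\xi\|_2^2$. Hence
$$
\mathrm E[\xi^\top X^\top\nabla\Psi]=\|\xi\|_2^2+J\,\mathrm E[\xi^\top v]+o(\sigma^2).\tag{33}
$$

We have $\|\nabla\Psi\|_2^2\le Cdh$, so $\Psi\in L^2$ by (22) applied to the law of $(\beta,\epsilon)$. The vector $\xi$ is centered and independent of $\beta$. Gaussian integration by parts in $\beta$ therefore turns the left side of (33) into
$$
\mathrm E\big[\{\Psi-\mathrm E[\Psi\mid\beta]\}\,\xi^\top\Lambda\beta\big].
$$
By Cauchy–Schwarz and (22) for the law of $\epsilon$, its absolute value is at most
$$
C(dh)^{1/2}\,(\mathrm E\,\xi^\top\Lambda\xi)^{1/2}\le C\delta\sigma^2 .
$$
So (33) gives $\|\xi\|_2^2\le J\|\xi\|_2\,\mathcal E^{1/2}+o(\sigma^2)$. By (32), $\mathcal E\ge(1-o(1))\mathcal E_{\rm OY}$. ∎
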